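# Price-Indexed Strategies and Higher-Order ε-Nash Equilibria in Solar Renewable Energy Certificate Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a solar renewable energy certificate (SREC) market, regulated firms generate and trade certificates to meet a compliance requirement, and the price is set by market clearing. For a single-period model with a smoothed penalty, Shrivats, Firoozi and Jaimungal showed that the mean-field strategies are $\epsilon$-Nash for $N$ firms, with $\epsilon$ at most of order $N^{-1/2}$ plus the error in the population proportions. We improve this rate. We assume quadratic running costs, coefficients continuous in time, and independent, non-degenerate generation noise. The penalty may be any convex, non-increasing, Lipschitz function, including the unsmoothed one. Our strategies use only a firm's own inventory and the current price, while a deviating firm may observe everything. If each firm plans as though the current price will persist, then $\epsilon=O(N^{-2})$, for arbitrary initial inventories and without any knowledge of the population. If initial inventories are independent and the composition of the population is known, an explicit correction gives $\epsilon=O(N^{-3})$, whereas the original strategies give $O(N^{-1})$. For identical firms with i.i.d. initial inventories and a non-affine penalty, the orders $N^{-1}$ and $N^{-2}$ are exact.

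## 1. Introduction

Many jurisdictions support solar power through tradeable certificates. A firm earns certificates by generating solar energy, must surrender a prescribed number at the end of a compliance period, and is fined for any shortfall. It may also buy or sell certificates, so the firms play a stochastic game in which they interact through the price.

Equilibrium certificate prices are studied in [6] for SREC markets and in [5] for the related carbon markets. Shrivats, Firoozi and Jaimungal [19] introduce trading frictions and heterogeneous firms, and solve the resulting mean-field game (MFG). They connect this solution to the $N$-firm market through an $\epsilon$-Nash theorem [19, Section 5], with $\epsilon=o(N^{-1/2})+o(\delta_N)$. Here $\delta_N$ controls the error in the sub-population proportions. The theorem concerns a smoothed penalty and deviations based on a firm's own inventory and the price.

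MFGs with market clearing are also developed in [10, 12]. The finite markets in [1, 11] consist of price takers, so these works do not measure what a firm gains by moving the price. Recent $\epsilon$-Nash theorems for neighbouring models appear in [2, 16], the latter with rate $N^{-1/2}$. The rate $N^{-1}$ is known for smooth mean-field interactions [14], for linear-quadratic games [13], and for trading games with prescribed price impact [9, 17]. We are not aware of an earlier improvement for the model of [19].

In this work, we compare three strategy profiles. Each depends only on time, own inventory and the current price. Under Assumption 1 below, Theorem 5.4 gives the following bounds.

| Profile | Population data used | Initial inventories | Gain from deviating |
|---|---|---|---|
| Frozen (that of [19]) | mean-field price | independent | $O(N^{-1}+\delta_N^2)$ |
| Indexed | none | any integrable | $O(N^{-2})$ |
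| Corrected | mean-field flow and $N$ | independent | $O(N^{-3}+\delta_N^2N^{-2})$ |

One may take $\delta_N=0$ when the actual composition of the market is known. The bounds hold against all square-integrable, fully informed deviations. They are uniform in the smoothing parameter and cover the unsmoothed penalty. We do require continuous coefficients and volatilities bounded away from zero, which [19] does not explicitly impose. Theorem 6.1 shows that the first two orders are attained for identical firms, so going beyond $N^{-1}$ requires changing the strategies.

Several ingredients come from earlier work. Competition in demand schedules, with demand shaded to account for price impact, is studied in [15], and exact linear equilibria of dynamic versions are found in [8, 20]. In static markets, strategic distortions of order $N^{-1}$ and welfare losses of order $N^{-2}$ are classical [18, 21]. Evaluating a mean-field feedback at the empirical distribution is the master equation approach of [3]. Burgers-type equations arise in emissions models in [4], and our use of maximal functions to estimate differences of rough functions follows [7].

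Our contribution rests on two further observations. First, the clearing price alone lets every firm evaluate its mean-field feedback at the empirical distribution, which it cannot observe. Second, although the model is nonlinear, the entire dynamic impact of a firm's trades is equivalent at leading order to an explicit deterministic increase in its trading cost.

Sections 2 and 3 set up the game. Section 4 describes the mean-field limit and constructs the correction. Section 5 establishes the upper bounds and Section 6 the lower bounds. The longer proofs are in Appendix A.

## 2. The Model

### 2.1. Market Setup and Assumptions

There are $N\ge2$ firms and one compliance period $[0,T]$. The filtered probability space satisfies the usual conditions and carries an $N$-dimensional $(\mathcal F_t)$-Brownian motion $(W^1,\dots,W^N)$. Firm $i$ chooses a generation rate $g^i\ge0$ and a trading rate $\Gamma^i$. Its inventory satisfies

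$$dX^i_t=(g^i_t+\Gamma^i_t)\,dt+\sigma^i_t\,dW^i_t,\qquad X^i_0=\xi^i,$$

where $\xi^i$ is integrable and $\mathcal F_0$-measurable. The firm has a baseline generation rate $h^i$, cost parameters $\zeta^i,\gamma^i$, and a terminal penalty $\Phi^i$.

**Assumption 1.** The functions $h^i\ge0$ and $\sigma^i$ are deterministic and continuous. There are constants $B,P>0$ such that $\zeta^i,\gamma^i,\sigma^i_t\in[1/B,B]$, and each $\Phi^i$ is convex, non-increasing and $P$-Lipschitz.

This includes the statutory penalty $\Phi^i(x)=P(R^i-x)_+$ and the smoothings $PF_\delta(R^i-x)$ of [19]. All $N$ firms may be different. The next assumption is not needed for the $N^{-2}$ upper bound.

**Assumption 2.** The initial inventories $\xi^1,\dots,\xi^N$ are independent.

### 2.2. Notation

A reference population is specified by weights $\pi_i\ge0$ with $\sum_i\pi_i=1$. We set

$$\delta_N=\sum_i|\pi_i-1/N|,\qquad \eta=N^{-1/2}+\delta_N\le3.$$

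The actual population corresponds to $\pi_i=1/N$. In [19], class $k$ has $N_k$ members and limiting proportion $\pi^{(k)}$. Giving each member weight $\pi^{(k)}/N_k$ yields $\delta_N=\sum_k|\pi^{(k)}-N_k/N|$.

Throughout,

$$\tau=T-t,\qquad a_i=1/\zeta^i,\qquad b_i=1/\gamma^i,\qquad \upsilon_i=a_i+b_i.$$

We write $\|\cdot\|_k$ for the $L^k(\Omega)$ norm, $\|A\|^2=\mathbb E\int_0^TA_t^2\,dt$, and $x_\pm=\max(\pm x,0)$. Except in Theorem 6.1 and its proof, the positive constants $c,C,N_0$ depend only on $(B,P,T)$.

## 3. The Agents' Optimization Problem

Given the price process $S$, firm $i$ incurs the cost

$$J^i=\mathbb E\left[\int_0^T\Big(\tfrac{\zeta^i}{2}(g^i_t-h^i_t)^2+\tfrac{\gamma^i}{2}(\Gamma^i_t)^2+S_t\Gamma^i_t\Big)dt+\Phi^i(X^i_T)\right].$$

We consider strategies under which a firm with inventory $x$, facing price $s$, chooses

$$g^i=h^i_t+a_i\,p^i(t,x,s)_+,\qquad \Gamma^i=\beta_i(t)\big(p^i(t,x,s)-s\big),\qquad \beta_i=\frac1{\gamma^i+\theta(t)}.\tag{3.1}$$

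Here $p^i$ is the firm's valuation of a marginal certificate, and $\theta$ shades its demand. We call the profile *regular* if these functions are continuous, each $p^i$ is $C^1$ in $(x,s)$, and for $t<T$,

$$|p^i|\le C,\qquad |\partial_xp^i|\le C\tau^{-1/2},\qquad 0\le\partial_sp^i\le1-c,\qquad 0\le\theta\le C.\tag{3.2}$$

Each demand then has slope at most $-c$ in $s$, so the clearing condition $\sum_j\Gamma^j_t=0$ determines a unique price. This price is a weighted average of the $p^j$ and is therefore bounded.

A *deviation* of firm $i$ is any $(\mathcal F_t)$-progressive pair $(g,\Gamma)$ with $g\ge0$ and $\|g\|+\|\Gamma\|<\infty$. As in [19], the other firms keep their feedback rules and the price adjusts to clear the market:

$$\Gamma_t+\sum_{j\ne i}\beta_j\big(p^j(t,X^j_t,S_t)-S_t\big)=0.\tag{3.3}$$

With or without a deviation, the drifts are Lipschitz in the inventories with the integrable constant $C\tau^{-1/2}$. Pathwise Picard iteration thus gives a unique adapted solution.

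**Definition 3.1 (Nash Gap).** The *gap* of a profile is the supremum, over firms $i$ and their deviations, of the resulting decrease in $J^i$. The profile is an $\epsilon$-Nash equilibrium if its gap is at most $\epsilon$.

The strategies (3.1) respect the information constraints of [19], and our deviations include all those allowed there.

## 4. The Mean-Field Game Limit

### 4.1. A Firm Facing a Constant Price

**Proposition 4.1 (Marginal Value of a Certificate).** *Under Assumption 1, there is a classical solution $u^i:[0,T)\times\mathbb R\to[0,P]$, smooth in $z$, of*

$$\mathcal L^iu^i=0,\qquad \mathcal L^i:=\partial_t+\tfrac12(\sigma^i_t)^2\partial_{zz}+\upsilon_iu^i\partial_z,$$

*such that $u^i=-\partial_zU^i$ for a function $U^i$ with $|U^i(t,\cdot)-\Phi^i|\le C\sqrt\tau$. With $q^i:=-\partial_zu^i$,*

$$\mathcal L^iq^i=\upsilon_i(q^i)^2,\qquad 0\le q^i\le\frac1{\upsilon_i\tau},\qquad |\partial_z^nu^i|\le C_n\tau^{-n/2}\quad(n\ge0),\tag{4.1}$$

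*where $C_n$ depends only on $(n,B,P,T)$. If $\Phi^i$ is differentiable at $x$, then $u^i(t,z)\to-(\Phi^i)'(x)$ as $(t,z)\to(T,x)$.*

*Proof.* See Appendix A.1. ∎

Define

$$z^i(t,x,s)=x+\int_t^Th^i_r\,dr-b_i\tau s.$$

Suppose that the price is a constant $s$, and that the firm uses (3.1) with $\theta=0$ and $p^i=u^i(t,z^i(t,x,s))$. Then $Z_t=z^i(t,X^i_t,s)$ solves

$$dZ_t=\upsilon_iu^i(t,Z_t)\,dt+\sigma^i_t\,dW^i_t.\tag{4.2}$$

By Girsanov's theorem, $X^i_T$ has a density. Hence $u^i(t,Z_t)$ is a bounded martingale with terminal value $-(\Phi^i)'(X^i_T)$. These are the first-order conditions of the firm's strictly convex problem at price $s$.

**Remark.** For constant $\sigma$ and $\Phi(x)=P(R-x)_+$, the Cole–Hopf transform gives

$$u(t,z)=P\,\frac{e^{ky+k^2/2}\,\mathcal N(-y-k)}{\mathcal N(y)+e^{ky+k^2/2}\,\mathcal N(-y-k)},\qquad y=\frac{z-R}{\sigma\sqrt\tau},\quad k=\frac{\upsilon P\sqrt\tau}{\sigma},$$

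where $\mathcal N$ is the standard normal distribution function.

### 4.2. Equilibrium SREC Price

By (4.1),

$$0\le\partial_s\big[u^i(t,z^i(t,x,s))\big]=b_i\tau q^i\le b_i/\upsilon_i\le1-c.\tag{4.3}$$

There is therefore a unique $\bar s\in[0,P]$ with

$$\sum_i\pi_ib_i\,\mathbb E\big[u^i(0,z^i(0,\xi^i,\bar s))-\bar s\big]=0.$$

Let $\bar X^i$ and $\bar Z^i$ be the processes of Section 4.1 at price $\bar s$. Put

$$\bar p^i=u^i(t,\bar Z^i),\qquad \bar q^i=q^i(t,\bar Z^i),\qquad \bar q^i_z=q^i_z(t,\bar Z^i),\qquad \bar\Gamma^i=b_i(\bar p^i-\bar s).$$

For quantities indexed by firms, write $\langle A\rangle=\sum_j\pi_j\mathbb E[A^j]$.

Each $\bar\Gamma^i$ is a martingale, so $\langle\bar\Gamma_t\rangle=0$ for all $t$. Thus $\bar s$ is a mean-field equilibrium price. In the setting of [19], it is the unique equilibrium of [19, Section 4], and the function $PY^{(k)}(t,x)$ used there is $u^i(t,z^i(t,x,\bar s))$.

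### 4.3. A Finite-Population Correction

In a finite market, a firm moves the price, and the price has a small drift and variance. We describe these effects by the deterministic functions

$$\lambda=\langle b(1-b\tau\bar q)\rangle,\qquad \kappa=\frac1N\Big(\frac1\lambda+\frac{\tau\lambda'}{\lambda^2}\Big),\qquad \bar m=-\kappa'\frac{\langle b\bar\Gamma\rangle}{\langle b\rangle},\qquad \bar\Sigma=\frac{\langle(b\sigma\bar q)^2\rangle}{N\lambda^2}.\tag{4.4}$$

Here $\lambda$ is market depth per firm, and the two terms of $\kappa$ represent temporary and permanent price impact. The functions $\bar m$ and $\bar\Sigma$ approximate the drift and variance rate of the price.

The correction $w^i(t,z)$ to firm $i$'s valuation solves the linear equation

$$\mathcal L^iw^i=\upsilon_iq^iw^i-f^i,\qquad w^i(T,\cdot)=0,\tag{4.5}$$

where

$$f^i=b_iq^i\big[b_i\kappa(u^i-\bar s)+\tau\bar m\big]-b_i^2q^i_z\Big[\frac{\tau(\sigma^i)^2q^i}{N\lambda}+\frac{\tau^2\bar\Sigma}{2}\Big].$$

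**Proposition 4.2 (Size of the Correction).** *Under Assumption 1, $\lambda\in C^2[0,T)$ and*

$$\lambda'=\langle b^2\bar q(1-\upsilon\tau\bar q)\rangle\in[0,C\tau^{-1/2}].$$

*Moreover, $\lambda$ and $N\kappa$ take values in $[c,C]$, and $|\kappa'|+|\bar m|+|f^i|\le C/(N\sqrt\tau)$. Equation (4.5) has a classical solution on $[0,T)\times\mathbb R$ with $|w^i|\le C\sqrt\tau/N$ and $|w^i_z|\le C/N$.*

*Proof.* See Appendix A.2. ∎

## 5. The ε-Nash Property

The frozen, indexed and corrected profiles are given by (3.1) with

$$\begin{aligned}
&\text{(F)}&&p^i=u^i(t,z^i(t,x,\bar s)),&&\theta=0,\\
&\text{(I)}&&p^i=u^i(t,z^i(t,x,s)),&&\theta=0,\\
&\text{(C)}&&p^i=u^i(t,z^i(t,x,s))+w^i(t,z^i(t,x,\bar s)),\quad&&\theta=\kappa.
\end{aligned}$$

All three are regular, by (4.1), (4.3) and Proposition 4.2. Profile (F) is that of [19]. Under (I), a firm needs only its own parameters.

From now on, $X^j,S,g^j,\Gamma^j$ and $p^j_t=p^j(t,X^j_t,S_t)$ denote the processes when nobody deviates. By Girsanov's theorem, $X^j_T$ has a density, so $p^j_T:=-(\Phi^j)'(X^j_T)$ is defined almost surely. The *valuation error* of firm $j$ is

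$$\rho^j_t=p^j_t-\mathbb E[p^j_T\mid\mathcal F_t].$$

When firm $i$ deviates, $\Delta$ denotes the change in a quantity. In particular, $\Delta g=g-g^i$ and $\Delta\Gamma=\Gamma-\Gamma^i$. Set

$$\mathcal I=\mathbb E\int_0^T\Gamma^i_t\,(\Delta S_t-\theta(t)\Delta\Gamma_t)\,dt.$$

The first proposition reduces the gain from a deviation to $\rho^i$ and $\mathcal I$. The next two estimate these quantities.

**Proposition 5.1 (Effect of a Deviation).** *Under Assumption 1, a regular profile has gap at most $C$. For $N\ge N_0$, every deviation satisfies*

$$\Delta J^i\ge c\|\Delta\Gamma\|^2+\mathcal I-C\|\rho^i\|^2-CN^{-4}.\tag{5.1}$$

*If $\theta=0$, then $|\mathcal I|\le C\|\Delta\Gamma\|/N$.*

*Proof.* See Appendix A.3. ∎

**Proposition 5.2 (Valuation Errors).** *Under Assumption 1, profile (I) satisfies $\|\rho^i\|\le C/N$. If Assumption 2 also holds, then $\|\rho^i\|\le C\eta$ under (F), and $\|\rho^i\|\le C\eta/N$ under (C).*

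*Proof.* See Appendix A.5. ∎

**Proposition 5.3 (Price Impact).** *Under Assumptions 1 and 2, every deviation from (I) or (C) satisfies*

$$\left|\mathbb E\int_0^T\Gamma^i_t\,(\Delta S_t-\kappa(t)\Delta\Gamma_t)\,dt\right|\le\frac{C\eta}{N}\,\|\Delta\Gamma\|\,(1+\|\Delta\Gamma\|).\tag{5.2}$$

*Proof.* See Appendix A.6. ∎

**Theorem 5.4 (ε-Nash Property).** *Let Assumption 1 hold. There is a constant $C$, depending only on $(B,P,T)$, such that for every $N\ge2$:*

1. *Profile (I) has gap at most $CN^{-2}$.*
2. *Under Assumption 2, profile (C) has gap at most $C(N^{-3}+\delta_N^2N^{-2})$. With $\pi_i=1/N$, it is a $CN^{-3}$-Nash equilibrium.*
3. *Under Assumption 2, profile (F) has gap at most $C(N^{-1}+\delta_N^2)$.*

*Proof.* All gaps are at most $C$, so we may assume $N\ge N_0$. For (I) and (F), Proposition 5.1 gives

$$\Delta J^i\ge c\|\Delta\Gamma\|^2-\frac CN\|\Delta\Gamma\|-C\|\rho^i\|^2-CN^{-4}\ge-C\big(N^{-2}+\|\rho^i\|^2\big).$$

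Parts 1 and 3 follow from Proposition 5.2.

For (C), the left side of (5.2) is $|\mathcal I|$. Since $\eta\le3$, we may increase $N_0$ so that the quadratic term in (5.2) is absorbed in (5.1). Proposition 5.2 then gives

$$\Delta J^i\ge\frac c2\|\Delta\Gamma\|^2-\frac{C\eta}N\|\Delta\Gamma\|-\frac{C\eta^2}{N^2}\ge-\frac{C\eta^2}{N^2}.$$

As $\eta^2\le2(N^{-1}+\delta_N^2)$, this proves part 2. ∎

**Remark.** Profile (I) does not depend on the initial data, and the proof of part 1 applies unchanged on any interval $[t_0,T]$. The bound $CN^{-2}$ therefore holds when the game is restarted at any time from any inventories.

## 6. Sharpness of the Rates

**Theorem 6.1 (Lower Bounds).** *Let Assumption 1 hold. Suppose that all firms have the same parameters and i.i.d. initial inventories, with parameters and initial law independent of $N$. Take $\pi_i=1/N$, and suppose that the penalty is not affine. Then there is $c>0$, depending on these data, such that for all large $N$:*

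1. *Profile (I) has gap at least $cN^{-2}$.*
2. *Profile (F) has gap at least $cN^{-1}$. If $\min_th_t>0$, such a gain is available to a firm that observes only its own inventory and the price.*

*Proof.* See Appendix A.7. ∎

The two bounds have different causes. Under (F), price fluctuations of size $N^{-1/2}$ tend to grow, and a firm profits by anticipating this. Indexing removes that opportunity. A firm can then still gain by buying slightly less and generating slightly more, which lowers the price it pays. The shading $\kappa$ in (C) accounts for this effect.

## 7. Conclusion

In the single-period SREC market with non-degenerate idiosyncratic noise, replacing the mean-field price by the current price in each firm's plan gives an $O(N^{-2})$-Nash equilibrium. With independent initial inventories and a known population, solving one more linear equation per type of firm gives $O(N^{-3})$. Neither result needs a smoothed penalty or observation of other firms' inventories.

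We do not prove that $N^{-3}$ is optimal. Our arguments also rely on small price fluctuations, so they do not cover common weather shocks.

## Appendix A. Proofs

### A.1. Proof of Proposition 4.1

We omit the index $i$ and write $|\cdot|_\infty$ for the supremum over $z$. Let $\mathsf H_{t,r}$ be convolution with the centred Gaussian of variance $\int_t^r\sigma^2$.

**Lemma A.1.** *Let $v$ be a classical solution of $v_t+\frac12\sigma^2v_{zz}+\psi v_z=f$ on $[0,t_1]\times\mathbb R$, where $t_1\le T$, $|\psi|\le C$, and $v,v_z,f$ are bounded. Then $|v_z(t)|_\infty\le CA(t)$, where*

$$A(t)=\frac{|v(t_1)|_\infty}{\sqrt{t_1-t}}+\int_t^{t_1}\frac{|f(r)|_\infty}{\sqrt{r-t}}\,dr.$$

*Proof.* Put $y(t)=|v_z(t)|_\infty$ and $\mathcal Ky(t)=\int_t^{t_1}(r-t)^{-1/2}y(r)\,dr$. Differentiating Duhamel's formula

$$v(t)=\mathsf H_{t,t_1}v(t_1)+\int_t^{t_1}\mathsf H_{t,r}(\psi v_z-f)(r)\,dr$$

gives $y\le CA+C\mathcal Ky$. The integral $\int_t^{r}(r'-t)^{-1/2}(r-r')^{-1/2}dr'$ is a numerical constant. Hence $\mathcal KA\le CA$ and $\mathcal K^2y\le C\int_t^{t_1}y$. Iterating once gives $y\le CA+C\int_t^{t_1}y$. We conclude by Gronwall's lemma and the bound $\int_t^{t_1}A\le C\mathcal KA(t)$. ∎

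First replace $\Phi$ by a mollification, so that $-\Phi'$ takes values in $[0,P]$, is non-increasing, and has bounded derivatives of all orders. Contraction in Duhamel's formula gives a local solution with $u(T)=-\Phi'$ and bounded $z$-derivatives of all orders. The maximum principle gives $0\le u\le P$, so the solution extends to $[0,T]$.

Differentiation gives $\mathcal Lq=\upsilon q^2$. Comparison with the solutions $0$ and $(\upsilon\tau+\alpha)^{-1}$, for small $\alpha>0$, gives $0\le q\le1/(\upsilon\tau)$.

Suppose that the derivative bounds in (4.1) hold up to order $n$. Then

$$\mathcal L\,\partial_z^nu=-\upsilon\sum_{l=1}^n\binom nl\partial_z^lu\;\partial_z^{n+1-l}u=O\big(\tau^{-(n+1)/2}\big).$$

Lemma A.1 with $t_1=t+\tau/2$ gives the bound of order $n+1$.

Next, set

$$U(t)=\mathsf H_{t,T}\Phi-\frac\upsilon2\int_t^T\mathsf H_{t,r}\big(u(r)^2\big)\,dr.$$

Then $-U_z=u$ and $|U(t)-\Phi|\le C\sqrt\tau$.

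These estimates are uniform in the mollification, and the equation also bounds the time derivatives away from $T$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $[0,T)\times\mathbb R$, together with all $z$-derivatives. The limit satisfies the stated equations and bounds.

Finally, the convex functions $U(t,\cdot)$ converge uniformly to $\Phi$. Every limit point of $U_z(t,z)$ as $(t,z)\to(T,x)$ is thus a subgradient of $\Phi$ at $x$, which proves the last assertion. ∎

### A.2. Proof of Proposition 4.2

The bounds on $\lambda$ follow from (4.3). By (4.1) and (4.2),

$$d\bar q^j=\upsilon_j(\bar q^j)^2\,dt+\sigma^j\bar q^j_z\,dW^j.\tag{A.1}$$

Itô's formula gives the stated expression for $\lambda'$, and

$$\lambda''=\big\langle b^2\upsilon\big(2\bar q^2-2\upsilon\tau\bar q^3-\tau\sigma^2\bar q_z^2\big)\big\rangle.$$

By (4.1), $0\le\lambda'\le C\tau^{-1/2}$, $|\lambda''|\le C/\tau$ and $\bar\Sigma\le C/(N\tau)$. Since

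$$N\kappa'=-\frac{2\lambda'}{\lambda^2}+\frac{\tau\lambda''}{\lambda^2}-\frac{2\tau(\lambda')^2}{\lambda^3},$$

the bounds on $\kappa,\kappa',\bar m$ and $f^i$ follow.

Solve (4.5) with zero terminal value at $T-1/n$ instead of $T$. On that interval, the coefficients have bounded $z$-derivatives of all orders. Since $q^i\ge0$, the maximum principle gives

$$|w|\le\int_t^T|f^i(r)|_\infty\,dr\le C\sqrt\tau/N.$$

The right side of (4.5) is therefore $O(1/(N\sqrt\tau))$, and Lemma A.1 gives $|w_z|\le C/N$. Differentiating the equation and applying the lemma repeatedly bounds the higher derivatives away from $T$, uniformly in $n$. A subsequential limit is the required solution. ∎

### A.3. Proof of Proposition 5.1

Let $\Psi(t,x,\Gamma)$ be the price determined by (3.3) when the other firms hold inventories $x$. By (3.2),

$$0\le\partial_\Gamma\Psi\le\frac CN,\qquad |\Psi(t,x,\Gamma)-\Psi(t,x',\Gamma)|\le C\min\Big(1,\tau^{-1/2}\max_{j\ne i}|x^j-x'^j|\Big).\tag{A.2}$$

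Thus $D_t=\max_{j\ne i}|\Delta X^j_t|$ satisfies

$$D_t\le C\int_0^t\Big(\frac{|\Delta\Gamma_r|}N+\frac{D_r}{\sqrt{T-r}}\Big)dr.$$

Put $G=\int_0^T|\Delta\Gamma_r|\,dr$ and $K_t=G+\sqrt\tau\,|\Delta\Gamma_t|$. Gronwall's lemma gives the pathwise bounds

$$D_t\le\frac{CG}N,\qquad |\Delta S_t|\le\frac{CK_t}{N\sqrt\tau}.\tag{A.3}$$

Since $\Gamma^i$ is bounded, we have $|\mathcal I|\le C\|\Delta\Gamma\|$ in general, and $|\mathcal I|\le C\|\Delta\Gamma\|/N$ when $\theta=0$.

Write $\hat p_t=\mathbb E[p^i_T\mid\mathcal F_t]\ge0$. By convexity, the penalty changes by at least $-p^i_T\int_0^T(\Delta g+\Delta\Gamma)\,dt$. Also, (3.1) gives $\zeta^i(g^i-h^i)=p^i_+$ and $\gamma^i\Gamma^i+S=p^i-\theta\Gamma^i$. Expanding the running cost and conditioning on $\mathcal F_t$, we obtain

$$\Delta J^i\ge\mathbb E\int_0^T\Big[\tfrac{\zeta^i}2(\Delta g)^2+\tfrac{\gamma^i}2(\Delta\Gamma)^2+(p^i_+-\hat p)\Delta g+\rho^i\Delta\Gamma+\Delta S\,\Delta\Gamma\Big]dt+\mathcal I.\tag{A.4}$$

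Equality holds if $\Delta X^i_T=0$. Since $\hat p\ge0$, we have $|p^i_+-\hat p|\le|\rho^i|\le C$.

By (A.2) and (A.3),

$$\Delta S\,\Delta\Gamma\ge-C|\Delta\Gamma|\min\big(1,G/(N\sqrt\tau)\big).$$

Bounding the minimum by $1$ and completing squares in (A.4) gives $\Delta J^i\ge-C$.

For the finer estimate, split the following integral at $\tau=N^{-4}$:

$$\int_0^T\min\Big(1,\frac{G^2}{N^2\tau}\Big)dt\le N^{-4}+\frac{G^2}{N^2}\log(1+TN^4).$$

Since $\mathbb E[G^2]\le T\|\Delta\Gamma\|^2$, Young's inequality yields, for $N\ge N_0$,

$$\mathbb E\int_0^T\Delta S\,\Delta\Gamma\,dt\ge-\tfrac{\gamma^i}4\|\Delta\Gamma\|^2-CN^{-4}.$$

Substituting in (A.4) and completing squares gives (5.1). ∎

### A.4. Comparison with the Mean-Field Processes

Throughout this subsection, Assumptions 1 and 2 hold. Set

$$\chi(t)=t^{-1/16}\tau^{-7/16}.$$

Then $\chi\ge c$, and both $\chi^2$ and $\tau^{-1/2}\chi$ are integrable. For two processes, write $A\approx A'$ if

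$$|A_t|+|A'_t|\le C\quad\text{and}\quad\|A_t-A'_t\|_2\le C\eta\,\chi(t),\qquad 0<t<T.$$

This relation is preserved by sums, products, averages over firms, and division by processes bounded below by $c$. A process bounded by $CN^{-1/2}$ is $\approx0$. In particular, $\beta_j\approx b_j$.

The $\bar Z^j$ are independent. Hence, if each $A^j$ is a function of $\bar Z^j_t$ bounded by $C$, then

$$\Big\|\frac1N\sum_jA^j-\langle A\rangle\Big\|_4\le C\eta.\tag{A.5}$$

The same bound holds if one term is omitted from the sum.

For any profile, write $Z^j=z^j(t,X^j,S)$ and $\tilde Z^j=z^j(t,X^j,\bar s)$.

**Lemma A.2.** *Under each of (F), (I) and (C), we have $\|S_t-\bar s\|_4\le C\eta\tau^{-1/2}$ and*

$$\tau^{n/2}\partial_z^nu^j(t,Z')\approx\tau^{n/2}\partial_z^nu^j(t,\bar Z^j),\qquad n=0,1,2,\quad Z'\in\{Z^j,\tilde Z^j\}.\tag{A.6}$$

*Moreover, $p^j\approx\bar p^j$, $S\approx\bar s$ and $\Gamma^j\approx\bar\Gamma^j$.*

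*Proof.* At $(t,\bar X^j,\bar s)$, the rules (3.1) differ from the mean-field controls by $O(1/N)$. Let

$$\mathcal E_t=\frac1N+\Big|\frac1N\sum_j\bar\Gamma^j_t\Big|,\qquad D_t=\max_j|X^j_t-\bar X^j_t|.$$

By (A.5), $\|\mathcal E_t\|_4\le C\eta$. Market clearing and (3.2) give

$$|S_t-\bar s|\le C\big(\mathcal E_t+\tau^{-1/2}D_t\big),\qquad D_t\le C\int_0^t\Big(\mathcal E_r+\frac{D_r}{\sqrt{T-r}}\Big)dr.$$

Gronwall's lemma gives $D_t\le C\int_0^T\mathcal E_r\,dr$. This proves the first assertion and shows that $\|Z'_t-\bar Z^j_t\|_4\le C\eta$.

To prove (A.6), fix $t$ and omit $j$. We have $q\ge0$ and $\int q\,dz\le P$. All derivatives of $q$ are bounded, so $q$ and its derivatives vanish at infinity. Integration by parts and (4.1) give

$$\int(\partial_z^nq)^2dz=\Big|\int q\,\partial_z^{2n}q\,dz\Big|\le C\tau^{-n-1/2}.$$

Combining this with $|\partial_z^nq|\le C\tau^{-(n+1)/2}$ yields

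$$\|\partial_z^nq\|_{L^8(dz)}\le C\tau^{-n/2-7/16}.$$

The drift in (4.2) is bounded. Girsanov's theorem, the Cauchy–Schwarz inequality and the Gaussian density bound $Ct^{-1/2}$ therefore give, for Borel $\psi$,

$$\|\psi(\bar Z_t)\|_4\le Ct^{-1/16}\|\psi\|_{L^8(dz)}.$$

Let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator, which is bounded on $L^8(\mathbb R)$. By its definition,

$$|\partial_z^nu(t,Z')-\partial_z^nu(t,\bar Z)|\le|Z'-\bar Z|\;\mathcal M(\partial_z^nq)(\bar Z).$$

By Hölder's inequality, the $L^2$ norm of the right side is at most $C\eta\,t^{-1/16}\tau^{-n/2-7/16}$. This proves (A.6).

The case $n=0$ gives $p^j\approx\bar p^j$. By (A.5),

$$S=\frac{\sum_j\beta_jp^j}{\sum_j\beta_j}\approx\frac{\langle b\bar p\rangle}{\langle b\rangle}=\bar s,$$

and hence $\Gamma^j\approx\bar\Gamma^j$. ∎

### A.5. Proof of Proposition 5.2

For each profile, we show that $p^j$ is an Itô process on $[0,T)$ and estimate its drift $\mu^j$. Its coefficients are bounded away from $T$, and $p^j_t\to p^j_T$ boundedly by Propositions 4.1 and 4.2. Thus, once $\int_0^T\|\mu^j_t\|_2\,dt<\infty$ is established,

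$$\rho^j_t=-\mathbb E\Big[\int_t^T\mu^j_r\,dr\,\Big|\,\mathcal F_t\Big].\tag{A.7}$$

**Profile (F).** The drift of $\tilde Z^j$ is $\upsilon_jp^j-b_j(S-\bar s)$, so

$$dp^j=q^j(t,\tilde Z^j)\big[b_j(S-\bar s)\,dt-\sigma^jdW^j\big].\tag{A.8}$$

Lemma A.2 gives $\|\mu^j_t\|_2\le C\eta\tau^{-1/2}\chi$, and (A.7) gives the claim.

**Price dynamics under (I) and (C).** Set $w^j=0$ under (I). Unless arguments are shown, $q^j,q^j_z$ are evaluated at $(t,Z^j)$, and $w^j,w^j_z$ at $(t,\tilde Z^j)$.

By the implicit function theorem, $S$ is a $C^{1,2}$ function of $(t,X^1,\dots,X^N)$ for $t<T$. Hence $dS=m\,dt+\sum_j\nu^jdW^j$ for some drift $m$, where

$$\nu^j=\frac{\sigma^j\beta_j(w^j_z-q^j)}{\Lambda},\qquad \Lambda=\sum_j\beta_j(1-b_j\tau q^j)\ge cN.$$

Put $\Sigma=\sum_j(\nu^j)^2$. Then $|\nu^j|\le C/(N\sqrt\tau)$ and $\Sigma\le C/(N\tau)$.

Since $\Gamma^j=b_j(p^j-S)-b_j\theta\Gamma^j$,

$$dZ^j=\big(\upsilon_jp^j+a_jp^j_--b_j\theta\Gamma^j\big)dt+\sigma^jdW^j-b_j\tau\,dS.$$

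By Itô's formula and $\mathcal L^ju^j=0$, the drift of $u^j(t,Z^j)$ is

$$q^j\big(b_j\tau m+b_j\theta\Gamma^j-\upsilon_jw^j-a_jp^j_-\big)+\Theta^j,\qquad \Theta^j:=q^j_z\big(b_j\tau\sigma^j\nu^j-\tfrac12b_j^2\tau^2\Sigma\big).\tag{A.9}$$

By (4.1), $|\Theta^j|\le C/(N\sqrt\tau)$. Taking drifts in $\sum_j\beta_j(p^j-S)=0$ and using $\beta_j'=-\theta'\beta_j^2$ gives

$$\sum_j\beta_j(\mu^j-m)=\theta'\sum_j\beta_j\Gamma^j.\tag{A.10}$$

**Profile (I).** Here $\theta=w^j=p^j_-=0$, so $\mu^j=b_j\tau q^jm+\Theta^j$. Equation (A.10) becomes $\Lambda m=\sum_jb_j\Theta^j$. Therefore

$$|m|+|\mu^j|\le\frac{C}{N\sqrt\tau},$$

and (A.7) gives $|\rho^j_t|\le C/N$. This argument does not use Assumption 2.

**Profile (C).** Add to (A.9) the drift of $w^j(t,\tilde Z^j)$, computed from (4.5). The result is

$$\mu^j=b_j\tau q^j(m-\bar m)-a_jq^jp^j_-+e^j,\tag{A.11}$$

where

$$\begin{aligned}
e^j={}&\upsilon_jw^j\big[q^j(t,\tilde Z^j)-q^j\big]\\
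&+w^j_z\big[a_jp^j_++\Gamma^j+b_j\bar s-\upsilon_ju^j(t,\tilde Z^j)\big]\\
&+\big[b_jq^j(\kappa\Gamma^j+\tau\bar m)+\Theta^j-f^j(t,\tilde Z^j)\big].
\end{aligned}$$

We claim that $N\sqrt\tau\,e^j\approx0$. For the first line, use (A.6) and the boundedness of $Nw^j$. For the second, $Nw^j_z$ is bounded and the bracket is $\approx a_j\bar p^j+\bar\Gamma^j+b_j\bar s-\upsilon_j\bar p^j=0$.

For the third line, (A.5) and (A.6) give, in turn,

$$\frac\Lambda N\approx\lambda,\qquad N\sqrt\tau\,\nu^j\approx-\frac{b_j\sigma^j\sqrt\tau\,\bar q^j}{\lambda},\qquad N\tau\Sigma\approx N\tau\bar\Sigma.$$

Writing each term as a product of bounded factors, we find

$$\begin{aligned}
&N\sqrt\tau\,\big[b_jq^j(\kappa\Gamma^j+\tau\bar m)+\Theta^j\big]\\
&\quad=b_j(\sqrt\tau q^j)(N\kappa\Gamma^j+N\tau\bar m)+(\tau q^j_z)\big(b_j\sigma^jN\sqrt\tau\,\nu^j-\tfrac12b_j^2\sqrt\tau\,N\tau\Sigma\big)\\
&\quad\approx N\sqrt\tau\,f^j(t,\bar Z^j)\approx N\sqrt\tau\,f^j(t,\tilde Z^j).
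\end{aligned}$$

This proves the claim.

Substituting (A.11) in (A.10) gives

$$\Lambda(m-\bar m)=\sum_j\beta_j\big(e^j-a_jq^jp^j_-\big)-\sum_j\beta_j(\bar m+\kappa'\Gamma^j).$$

By the definition of $\bar m$,

$$\sqrt\tau\sum_j\beta_j(\bar m+\kappa'\Gamma^j)\approx N\sqrt\tau\,\big(\bar m\langle b\rangle+\kappa'\langle b\bar\Gamma\rangle\big)=0.$$

Also $p^j_-\le|\rho^j|$, because $p^j_T\ge0$. Let $y(t)=\max_j\|\rho^j_t\|_2$, a bounded function. The last two displays and (A.11) yield

$$\|m_t-\bar m(t)\|_2+\|\mu^j_t\|_2\le C\tau^{-1/2}\Big(\frac{\eta\chi(t)}N+y(t)\Big).$$

By (A.7),

$$y(t)\le\frac{C\eta}N+C\int_t^T\frac{y(r)}{\sqrt{T-r}}\,dr.$$

Gronwall's lemma gives $y\le C\eta/N$. ∎

### A.6. Proof of Proposition 5.3

Call a process $\mathcal R$ *negligible* if $\mathbb E\int_0^T|\mathcal R_t|\,dt$ is bounded by the right side of (5.2). Write $A\doteq A'$ if $A-A'$ is negligible. With $K$ as in (A.3), the following processes are negligible.

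- **(N1)** $AK/(N\sqrt\tau)$, if $A\approx0$. This follows from the Cauchy–Schwarz inequality and the integrability of $\tau^{-1/2}\chi$ and $\chi^2$.
- **(N2)** $\tau^{-3/4}(K/N)^{3/2}$. Its expected integral is at most $CN^{-3/2}\|\Delta\Gamma\|^{3/2}$.
- **(N3)** $\int_0^t|\mathcal R_r|(T-r)^{-1}dr$, if $\mathcal R$ is negligible. This follows from Fubini's theorem.

**Step 1: the response of another firm.** Fix $j\ne i$. We have $\Delta Z^j=\Delta X^j-b_j\tau\Delta S$. By (A.3) and (3.2),

$$|\Delta X^j|+|\Delta Z^j|+\sqrt\tau\,\big(|\Delta S|+|\Delta p^j|\big)\le CK/N.$$

By (4.1), the first-order Taylor remainder of $u^j(t,\cdot)$ at $Z^j$ is at most

$$C\min\big(\tau^{-1/2}|\Delta Z^j|,\ \tau^{-1}|\Delta Z^j|^2\big)\le C\tau^{-3/4}|\Delta Z^j|^{3/2}.$$

It is negligible by (N2). Moreover, $|\Delta w^j|\le CK/N^2$, $\sqrt\tau(q^j-\bar q^j)\approx0$ and $\beta_j\approx b_j$. Hence (N1) gives

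$$\Delta p^j\doteq-\bar q^j(\Delta X^j-b_j\tau\Delta S),\qquad \Delta\Gamma^j\doteq b_j(\Delta p^j-\Delta S).\tag{A.12}$$

We must also account for the positive part in the generation rate. At any point where $p^j<0$, we have $u^j\le|w^j|\le C/N$. Since $u^j\ge0$ everywhere, Taylor's formula gives

$$(q^j)^2\le2u^j\,|u^j_{zz}|_\infty\le\frac C{N\tau}$$

at such a point. Integrating along the segment from $(X^j,S)$ to $(X^j+\Delta X^j,S+\Delta S)$ yields

$$|\Delta(p^j_-)|\le CN^{-1/2}\frac K{N\sqrt\tau},$$

which is negligible by (N1). Therefore $\Delta g^j\doteq a_j\Delta p^j$, and

$$\frac d{dt}\Delta X^j=-\upsilon_j\bar q^j\Delta X^j-b_j(1-\upsilon_j\tau\bar q^j)\Delta S+\mathcal R^j,\qquad \mathcal R^j\doteq0.\tag{A.13}$$

**Step 2: aggregation.** Let $V=\frac1N\sum_{j\ne i}b_j\bar q^j\Delta X^j$, so that $V_0=0$. Apply the product rule using (A.1) and (A.13). The terms in $(\bar q^j)^2\Delta X^j$ cancel, leaving

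$$dV=-\ell\,\Delta S\,dt+\frac1N\sum_{j\ne i}b_j\bar q^j\mathcal R^j\,dt+dM,$$

where

$$\ell=\frac1N\sum_{j\ne i}b_j^2\bar q^j(1-\upsilon_j\tau\bar q^j),\qquad M_t=\frac1N\sum_{j\ne i}\int_0^tb_j\sigma^j\bar q^j_z\,\Delta X^j\,dW^j.$$

By Itô's isometry, (4.1) and (A.3), $\mathbb E[M_t^2]\le CN^{-3}\tau^{-1}\|\Delta\Gamma\|^2$. Thus $M$ is negligible.

By (A.5) and Proposition 4.2, $\sqrt\tau\,\ell\approx\sqrt\tau\,\lambda'$. Hence $\tau(\ell-\lambda')\Delta S$ is negligible by (N1). Each $\tau\bar q^j\mathcal R^j$ is negligible as well. It follows from (N3) that

$$V_t\doteq-\int_0^t\lambda'\,\Delta S\,dr.\tag{A.14}$$

**Step 3: market clearing.** We have $\Delta\Gamma=-\sum_{j\ne i}\Delta\Gamma^j$. By (A.12), (A.5) and (N1), this gives $\Delta\Gamma/N\doteq V+\lambda\Delta S$. Together with (A.14),

$$\Xi_t:=\lambda(t)\Delta S_t-\int_0^t\lambda'\Delta S\,dr\doteq\frac{\Delta\Gamma_t}N.$$

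The derivative of $\lambda^{-1}\int_0^t\lambda'\Delta S\,dr$ is $\lambda'\Xi/\lambda^2$. Since $\lambda'\le C/\tau$, property (N3) gives

$$\Delta S_t=\frac{\Xi_t}{\lambda}+\int_0^t\frac{\lambda'\,\Xi}{\lambda^2}\,dr\doteq\frac{\Delta\Gamma_t}{N\lambda}+\int_0^t\frac{\lambda'\,\Delta\Gamma}{N\lambda^2}\,dr.\tag{A.15}$$

We have $|\Delta S|+\kappa|\Delta\Gamma|\le CK/(N\sqrt\tau)$. By (N1) and Lemma A.2, we may therefore replace $\Gamma^i$ by $\bar\Gamma^i$ in (5.2). As $\bar\Gamma^i$ is a bounded $(\mathcal F_t)$-martingale,

$$\mathbb E\int_0^T\bar\Gamma^i_t\int_0^t\frac{\lambda'\Delta\Gamma}{N\lambda^2}\,dr\,dt=\mathbb E\int_0^T\frac{\tau\lambda'}{N\lambda^2}\,\bar\Gamma^i_t\,\Delta\Gamma_t\,dt.$$

Combining this identity with (A.15) and the definition of $\kappa$ proves (5.2). ∎

### A.7. Proof of Theorem 6.1

Here $\eta=N^{-1/2}$, the law of $\bar Z^i$ does not depend on $i$ or $N$, and we omit indices on parameters.

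We first note that

$$\mathbb E[\bar q^i_t]>0,\qquad 0<t<T.\tag{A.16}$$

Indeed, if $q(t,\cdot)\equiv0$, then $U(t,\cdot)$ is affine. The convex function $\Phi$ lies within bounded distance of $U(t,\cdot)$, so it would also be affine. Thus $q(t,\cdot)$ is continuous, non-negative and not identically zero. By Girsanov's theorem, $\bar Z^i_t$ has full support, and (A.16) follows.

All deviations below have $\Delta X^i_T=0$, so (A.4) holds with equality. Also, (A.3) gives $\mathbb E\int_0^T|\Delta S\,\Delta\Gamma|\,dt\le C\|\Delta\Gamma\|^2/N$.

**Profile (I).** Take

$$\Delta g=-\Delta\Gamma=\frac{\kappa\,\Gamma^i_+}{\zeta+\gamma}.$$

This is admissible, and $\|\Delta\Gamma\|\le C/N$. Since $p^i\ge0$, the two valuation terms in (A.4) cancel. Proposition 5.3 gives

$$\Delta J^i=-\frac{\|\kappa\,\Gamma^i_+\|^2}{2(\zeta+\gamma)}+O(N^{-5/2}).$$

By Lemma A.2, $\|\Gamma^i_+\|\to\|\bar\Gamma^i_+\|$. The limit is positive, because $\bar\Gamma^i_t$ has mean zero and variance at least $b^2\int_0^t\sigma_r^2\,\mathbb E[(\bar q^i_r)^2]\,dr>0$. Since $\kappa\ge c/N$, part 1 follows.

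**Profile (F).** Put $Q=S-\bar s$, $q^j=q(t,\tilde Z^j)$ and $\hat q=\frac1N\sum_jq^j$. Since $S=\frac1N\sum_jp^j$, equation (A.8) gives

$$dQ=b\,\hat q\,Q\,dt-\frac\sigma N\sum_jq^j\,dW^j.$$

Let $t_0=T/4$ and $\varphi(t)=\mathbb E[Q_{t_0}Q_t]$. Since $\hat q\ge0$, Itô's formula, Lemma A.2 and (A.16) give, for large $N$,

$$\frac CN\ge\varphi(t_0)\ge\frac1N\int_0^{t_0}\sigma_t^2\,\mathbb E[(q^1_t)^2]\,dt\ge\frac cN.$$

On $[t_0,3t_0]$, Lemma A.2 and (A.5) give $\|Q_t\|_4+\|\hat q_t-\mathbb E\bar q^i_t\|_2\le CN^{-1/2}$. By Hölder's inequality,

$$\varphi'(t)=b\,\mathbb E[\hat q_tQ_{t_0}Q_t]=b\,\mathbb E[\bar q^i_t]\,\varphi(t)+O(N^{-3/2}).$$

By (A.16) and continuity, $\mathbb E[\bar q^i_t]\ge c$ on this interval. Hence $\varphi\ge c/N$, and then $\varphi'\ge c/N$, on $[t_0,3t_0]$ for large $N$.

For $\alpha\in(0,1]$, take $\Delta g=0$ and

$$\Delta\Gamma=\alpha\,Q_{t_0}\big(\mathbf 1_{[t_0,2t_0)}-\mathbf 1_{[2t_0,3t_0)}\big).\tag{A.17}$$

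Since $\int_0^T\Delta\Gamma\,dt=0$, we have $\mathbb E\int_0^T\rho^i\Delta\Gamma\,dt=\mathbb E\int_0^Tp^i\Delta\Gamma\,dt$. By exchangeability, $\mathbb E[Q_{t_0}p^i_t]=\mathbb E[Q_{t_0}S_t]$. By Proposition 5.1, $\mathcal I=O(N^{-3/2})$. Thus (A.4) gives

$$\begin{aligned}
\Delta J^i&=\gamma\alpha^2t_0\,\varphi(t_0)-\alpha\int_{t_0}^{2t_0}\big(\varphi(t+t_0)-\varphi(t)\big)dt+O(N^{-3/2})\\
&\le\frac{C\alpha^2-c\alpha}{N}+O(N^{-3/2}).
\end{aligned}$$

A small fixed $\alpha$ gives a gain of at least $c/N$.

Finally, suppose that $\min_th_t>0$. Take $\Delta\Gamma=0$, and let $\Delta g$ be the right side of (A.17). Since $|Q|\le P$, this is admissible when $\alpha P\le\min_th_t$. The price is unchanged, and the same computation applies with $\zeta$ in place of $\gamma$. The firm observes $Q_{t_0}$ from the price, and it recovers its undeviated inventory by subtracting $\int_0^t\Delta g\,dr$ from its actual inventory. The deviation therefore uses only its own inventory and the price. ∎
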